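\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}

\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\PoD}{\mathrm{PoD}}

\title{Near-Perfect Connected Subgraph Defense on 3-Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the connected subgraph defense game of Akrida, Deligkas, Melissourgos and Spirakis, a defender scans a connected set of $\lambda$ nodes in a network of $n$ nodes. The connectivity requirement can waste half of her capacity: some trees need about $2n/\lambda$ such sets to be covered. We prove that on 3-connected networks the waste is at most logarithmic. Let $s=12\log_2\lambda+18$. If $s<\lambda\le n$, then every 3-connected graph is covered by $\ceil{n/(\lambda-s)}$ connected sets of $\lambda$ nodes. On such a graph, a defender with any number of scanners of size at least $\lambda$ can secure, in polynomial time, a fraction $1-s/\lambda$ of her equilibrium payoff on the complete graph.

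We also prove a variant of the Gy\H{o}ri--Lov\'asz theorem in which connectivity three suffices for any number of parts. Given two or more sizes that sum to $n$ and are all at least $\lambda\geq2$, a 3-connected graph has a partition with these sizes whose parts become connected after borrowing $O(\frac n\lambda\log\min\{\lambda,\frac n\lambda\})$ vertices in total. For $d$ equal parts this is $O(d\log d)$, however large the graph is. The latter bound also holds for arbitrary nonnegative vertex weights, if the weight of a shared vertex may be divided. These bounds are optimal up to the logarithmic factor for every fixed connectivity of at least three. They fail for 2-connected graphs, where a constant fraction of the capacity can be lost.
\end{abstract}

\section{Introduction}\label{sec:intro}

A security tool that moves along the links of a network inspects a connected part of it. When several such tools are deployed, the shape of the network may force them to inspect the same nodes, while other nodes are left unguarded. A network designer therefore wants to know which networks let almost all of the available capacity be put to use.

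\paragraph{The Network Security Game.}
Akrida, Deligkas, Melissourgos and Spirakis~\cite{ADMS} introduced \emph{Connected Subgraph Defense (CSD) games}, extending the model of Mavronicolas et al.~\cite{MMPPS}. Each of $k$ attackers picks a vertex of an $n$-vertex graph. The defender picks a connected induced subgraph with $\lambda$ vertices, called a \emph{$\lambda$-subgraph}, and catches the attackers inside it. All players may randomize. The \emph{defense ratio} is $k$ divided by the expected number of attackers caught.

As observed in~\cite{ADMS}, the combinatorial problem behind the game is to cover a graph by few $\lambda$-subgraphs. At least $n/\lambda$ are needed. It is shown there that $(2n-3)/\lambda+1$ suffice in every connected graph, and that the factor $2$ is asymptotically necessary on some trees. On a Hamiltonian graph there is no loss, since the defender can use arcs of a Hamiltonian cycle.

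We allow the defender to operate $d\geq1$ scanners, of sizes $\lambda_1,\dots,\lambda_d$. The case $d=1$ is the game of~\cite{ADMS}. At the other end, the defense ratio equals $1$ exactly when the scanners can cover the whole graph.

\subsection{Our results}\label{sec:results}

We show that every 3-connected graph can be defended almost as well as a Hamiltonian one, provided that the scanners are large. We make no assumption on degrees, toughness or the number of scanners. Logarithms are to base $2$, and we write
\[ s(\lambda):=12\log\lambda+18 . \]
If $G$ is 3-connected and $s(\lambda)<\lambda\le n$, we cover $G$ in polynomial time by
\[ \ceil{\frac{n}{\lambda-s(\lambda)}} \]
$\lambda$-subgraphs. For scanners of size at least $\lambda$, the same construction approximates the best defense ratio within a factor $1+O(\log\lambda/\lambda)$ (Theorem~\ref{thm:game}). For one scanner on general graphs, the factor given in~\cite{ADMS} is about $2$.

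We then bound the overlap in terms of the number of parts alone. Every 3-connected graph with nonnegative vertex weights is covered by $d$ connected sets that divide the weight equally and whose sizes sum to $n+O(d\log d)$ (Theorem~\ref{thm:weighted}). Here the weight of a vertex may be split among the sets that contain it. Together the two constructions give our main structural result, Theorem~\ref{thm:partition}. For any $d\ge2$ sizes $n_1,\dots,n_d\geq\lambda\geq2$ with sum $n$, a 3-connected graph has a partition with these sizes whose parts become connected after adding
\[ O\!\left(\frac n\lambda\,\log\min\Big\{\lambda,\frac n\lambda\Big\}\right) \]
vertices in total.

Along the way we obtain a statement in which the sizes need not be known in advance. Every 3-connected graph has a vertex ordering in which every interval becomes connected after adding $O(\log^2n)$ vertices (Theorem~\ref{thm:walk}).

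Finally, we show that three is the exact threshold. For large $\lambda$, some 2-connected graphs need $(25/24-o(1))\,n/\lambda$ $\lambda$-subgraphs to be covered, and no fixed connectivity brings the loss below one vertex per subgraph (Section~\ref{sec:pod}). We do not know whether the logarithmic factor in our upper bounds can be removed.

\subsection{Related work}\label{sec:related}

For $\lambda=2$, defense games are governed by fractional matchings~\cite{MMPPS}. A defender who scans several edges at once was studied by Gelastou et al.~\cite{GMPPS}. The covering algorithm of~\cite{ADMS} cuts a depth-first traversal of a spanning tree into pieces. We also cut a traversal into pieces, and the work lies in finding one that repeats few vertices.

Gy\H{o}ri~\cite{Gyori} and Lov\'asz~\cite{Lovasz} proved that a $d$-connected graph can be partitioned into $d$ connected parts with prescribed sizes and prescribed roots. See~\cite{BCINSZ} for approximate algorithmic versions. Complete bipartite graphs show that, for disjoint connected parts, the connectivity has to grow with $d$. We do not prescribe roots and we let the parts share a few vertices. In return, the connectivity does not depend on $d$.

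The closest earlier result that we know of is due to Diwan and Joshi~\cite{DJ}. They proved that a 2-connected graph of order divisible by four can be partitioned into sets of size four, each of which is connected after adding at most one vertex, and they conjectured the same for arbitrary sizes. The examples in Section~\ref{sec:pod} show that this fails for large parts. Theorem~\ref{thm:partition} gives a logarithmic substitute for 3-connected graphs. For edge partitions, J\"unger, Reinelt and Pulleyblank~\cite{JRP} showed that 4-edge-connected graphs split into connected subgraphs with any given number of edges, apart from one smaller remainder.

Our proofs use two classical tools: $st$-orderings~\cite{LEC,ET}, and cycles as balanced separators, for which see Kao~\cite{Kao}. We prove the version of the second that we need.

\section{Preliminaries}\label{sec:prel}

\paragraph{The game.}
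We are given a connected simple graph $G=(V,E)$ with $n$ vertices, $k\geq1$ attackers, and positive integers $\lambda_1,\dots,\lambda_d\leq n$ with sum $\Lambda$. A pure strategy of the defender is a tuple $(H_1,\dots,H_d)$ in which $H_i$ is a $\lambda_i$-subgraph. These subgraphs may overlap. A pure strategy of an attacker is a vertex. An attacker gets payoff $1$ if her vertex lies in no $H_i$, and $0$ otherwise. The defender's payoff is the number of attackers with payoff $0$. Given a mixed strategy of the defender, $p_v$ denotes the probability that $v$ lies in some $H_i$.

\begin{definition}[MaxMin Probability]
$p^*(G)$ is the maximum of $\min_{v\in V}p_v$ over the mixed strategies of the defender.
\end{definition}

\begin{definition}[Defense Ratio]
For a strategy profile $S$, $\DR(G,S)$ is $k$ divided by the defender's expected payoff. We write $S^*$ for a Nash equilibrium.
\end{definition}

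\begin{definition}[Relative Price of Defense]
$\PoD_\kappa(\lambda)$ is the supremum of
\[ \frac{\DR(G,S^*)}{\max\{1,n/\Lambda\}} \]
over all games on $\kappa$-connected graphs in which every $\lambda_i$ is at least $\lambda$.
\end{definition}

\paragraph{Blocks, rings and walks.}
A vertex set is \emph{connected} if it induces a connected subgraph. A connected set with at most $\lambda_i$ vertices can always be extended to a $\lambda_i$-subgraph. A \emph{block} is a maximal connected subgraph with no cut vertex of its own, and we identify it with its vertex set. A \emph{ring} is a cycle, a doubled edge or a single vertex. An entry of a walk is a \emph{repeat} if its vertex occurs earlier in the walk. We use the following standard facts about a block $B$ of a connected graph $H$.

\begin{enumerate}[label=(B\arabic*)]
\item\label{b1} Every component of $H-B$ has exactly one neighbor in $B$.
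\item\label{b2} For $c\in B$ and $u,u'\in B\setminus\{c\}$, there are paths in $B$ from $c$ to $u$ and from $c$ to $u'$ that share only $c$ and, if $u=u'$, also $u$. In particular, any two vertices of $B$ lie on a ring in $B$.
\item\label{b3} For distinct $x,y\in B$, one can find in polynomial time an \emph{$st$-ordering} of $B$ from $x$ to $y$. It starts with $x$ and ends with $y$, every vertex but $x$ has an earlier neighbor, and every vertex but $y$ has a later neighbor~\cite{LEC,ET}.
\end{enumerate}

\section{Nash equilibria}\label{sec:nash}

The reduction of equilibria to the MaxMin probability in~\cite{ADMS} carries over to several scanners.

\begin{lemma}\label{lem:nash}
Every equilibrium $S^*$ satisfies $\DR(G,S^*)=1/p^*(G)\geq\max\{1,n/\Lambda\}$.
\end{lemma}

\begin{proof}
Let $\pi$ be the defender's strategy in $S^*$ and let $\bar t$ be the average of the attackers' strategies. The defender's payoff is $k$ times the probability of catching one attacker who plays $\bar t$, so $\pi$ is a best response to $\bar t$. Every attacker uses only vertices that minimize $p_v$, so $\bar t$ is a best response to $\pi$. Hence $(\pi,\bar t)$ is an equilibrium of the constant-sum game with one attacker, whose value is $p^*(G)$. The inequality follows from $p_v\le1$ and $\sum_vp_v\leq\Lambda$.
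\end{proof}

The complete graph attains this bound. Thus $\PoD_\kappa(\lambda)$ compares the worst $\kappa$-connected network with the complete one.

\section{3-Connected Graphs}\label{sec:structure}

In this section and the next two, $G$ is 3-connected. The plan is to grow a closed walk until the unvisited vertices form small components. A large component can be halved by a ring. The walk can travel to that ring and back at the cost of one repeat for each block on the way, and 3-connectivity guarantees a route through only logarithmically many blocks.

\subsection{Blocks and branches}

For vertex weights $w$ and a vertex set $X$, we write $w(X)=\sum_{v\in X}w(v)$.

\begin{lemma}\label{lem:ring}
Let $H$ be a connected graph with nonnegative vertex weights. Call a set \emph{large} if it has more than half of the total weight. There is a block $B$ such that $H-B$ has no large component, and every $c\in B$ lies on a ring $Q$ in $B$ such that $H-Q$ has no large component.
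\end{lemma}

\begin{proof}
Any two large sets intersect. Start with any block $B$. Suppose that $H-B$ has a large component $X$, and let $u$ be its neighbor in $B$. Replace $B$ by the block that contains $u$ and meets $X$. A large component for the new block avoids $u$ and meets $X$, so it is a proper subset of $X$. Hence this process ends with a block $B$ as required.

If $|B|\leq2$, let $Q$ be the ring on $B$. Otherwise start with any cycle $Q$ through $c$ in $B$, and suppose that $H-Q$ has a large component $X$. Then $X$ meets $B$. As $B$ is 2-connected, $X$ has at least two neighbors on $Q$. These neighbors cut $Q$ into at least two arcs, so some arc does not have $c$ in its interior. Replace that arc by a path between its ends whose interior is nonempty and lies in $X$. The new cycle shares an edge with $Q$, so it lies in $B$. It contains $c$ and all neighbors of $X$. Hence any large component for the new cycle is a proper subset of $X$, and this process also ends.
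\end{proof}

Let $U\subseteq V$ be nonempty and let $C$ be a component of $G-U$. A vertex of $C$ is \emph{exposed} if it has a neighbor in $U$.

\begin{definition}[Branch]
A \emph{branch} of $C$ is a pair $(c,X)$, where $c\in C$ is its \emph{head} and $X$ is a component of $G[C]-c$. Its \emph{top block} is the block $B$ of $G[C]$ that contains $c$ and meets $X$. Its \emph{own vertices} are those of $B\setminus\{c\}$, and it is \emph{exposed} if one of them is exposed. Its \emph{children} are the branches $(c',X')$, where $X'$ is a component of $G[X\setminus B]$ and $c'$ is the neighbor of $X'$ in $B$.
\end{definition}

The head of a child is an own vertex of its parent. A branch counts as its own descendant of generation $0$, its children have generation $1$, and so on. The own vertices of the descendants of $(c,X)$ partition $X$. The next lemma is the only place where 3-connectivity is used.

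\begin{lemma}\label{lem:branch}
A branch that is not exposed has a child. If a branch has no exposed descendant of generation less than $2j$, then it has at least $2^j$ descendants of generation $2j$. In particular, every branch $(c,X)$ has an exposed descendant of generation less than $2\floor{\log|X|}+2$.
\end{lemma}

\begin{proof}
A nonempty set $Y\subseteq C$ with no exposed vertex has at least three neighbors in $G$, because its neighbors separate it from $U$.

Let $(c,X)$ be a branch that is not exposed, with top block $B$. If it had no child, then $B\setminus\{c\}$ would have only the neighbor $c$. So it has a child. Suppose that it has exactly one child $(c',X')$. Then all neighbors of $B\setminus\{c,c'\}$ lie in $\{c,c'\}$, so $B$ is the edge $cc'$. If this child were also not exposed and had exactly one child, its top block would be an edge too. Then $c'$ would have degree $2$ in $G$, which is impossible.

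Thus, if neither a branch nor any of its children is exposed, it has at least two grandchildren. The second claim follows by induction. The third follows because the descendants of one generation occupy disjoint nonempty subsets of $X$.
\end{proof}

For $j\geq1$, the \emph{$j$-region} of a branch is the set of own vertices of its descendants of generation less than $j$. It is connected, since a block stays connected when one vertex is deleted. A region can be cut in two at any point at small cost.

\begin{lemma}\label{lem:sweep}
Let $R$ be a $j$-region and let $x,y\in R$, possibly equal. There is an ordering of $R$ that starts with $x$ and has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Every prefix lies in a connected set with at most one further vertex.
\item Every nonempty suffix lies in a connected set that contains $y$ and has at most $2j$ further vertices.
\end{enumerate}
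\end{lemma}

We call such an ordering a \emph{sweep} of $R$ from $x$ to $y$.

\begin{proof}
Let $c$ be the head of the branch and let $H=G[R\cup\{c\}]$. The blocks of $H$ are the top blocks of the descendants of generation less than $j$. So a path in $H$ uses edges of at most $2j-1$ blocks.

Concatenate $st$-orderings of the blocks used by a path from $x$ to $y$, listing each cut vertex once. This orders their union $P$ from $x$ to $y$. If $x=y$, let $P=\{x\}$. Every other block $B$ has a unique vertex nearest to $P$, which we call its \emph{base}. Working outwards from $P$, take an $st$-ordering of $B$ from its base to a neighbor of the base, and insert the other vertices of $B$, in this order, right after the base.

Let $A_v$ be the set of vertices that hang from $v$. It consists of each vertex $u\ne v$ in a block with base $v$, together with $A_u$. In the final ordering, $v$ is immediately followed by $A_v$. Every vertex but $x$ has an earlier neighbor, so every prefix is connected.

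Give every $v\neq y$ a pointer to a neighbor. If $v$ was the last vertex in the $st$-ordering of an inserted block, it points to the base of that block. Otherwise it points to a later neighbor that was placed in the same step as $v$. Following the pointers always leads to $y$.

Let $S$ be a nonempty suffix, and let $T$ be the set of $v\notin S$ such that $A_v$ meets $S$. We check that $S\cup T$ is closed under the pointers. Let $v\in S\cup T$. If $v$ points to a base $u$, then $\{v\}\cup A_v\subseteq A_u$, so $u\in S\cup T$. Otherwise $v$ points to a vertex that comes after all of $\{v\}\cup A_v$, and this vertex lies in $S$. Hence $S\cup T$ is connected and contains $y$.

The first vertex $z$ of $S$ lies in $A_v$ for every $v\in T$. So the vertices of $T$ are bases of distinct blocks used by a path from $P$ to $z$, and $|T|\leq2j-1$. Finally, delete $c$ from the ordering. This costs at most one more vertex for a prefix or a suffix.
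\end{proof}

\subsection{A closed walk with few repeats}

\begin{lemma}\label{lem:detour}
Let $U$ be nonempty and let $C$ be a component of $G-U$. There is a closed walk $D_C=(a,u_1,\dots,u_r,a)$, with $a\in U$ and all $u_i\in C$, that has at most $2\floor{\log|C|}+2$ repeats, and such that every component of $G[C]-\{u_1,\dots,u_r\}$ has at most $|C|/2$ vertices.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:ring} to $G[C]$ with unit weights, and let $B_0$ be the resulting block. If $B_0$ has an exposed vertex, call it $c_0$ and put $t=0$. Otherwise $B_0\neq C$. Choose a component $X$ of $G[C]-B_0$ and let $c_0$ be its neighbor in $B_0$. Since $|X|\leq|C|/2$, Lemma~\ref{lem:branch} gives a sequence of $t\leq2\floor{\log|C|}$ branches, each a child of the previous one, that starts with $(c_0,X)$ and ends with an exposed branch. Let $c_0,\dots,c_{t-1}$ be their heads, and let $c_t$ be an exposed own vertex of the last one.

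In both cases, let $a\in U$ be a neighbor of $c_t$ and let $Q_0$ be the ring through $c_0$ given by Lemma~\ref{lem:ring}. For $1\leq i\leq t$, let $Q_i$ be a ring through $c_{i-1}$ and $c_i$ in the top block of the $i$-th branch. The walk steps from $a$ to $c_t$, follows one side of each of $Q_t,\dots,Q_1$ to $c_0$, goes around $Q_0$, returns along the other sides, and steps back to $a$. Only $c_0,\dots,c_t$ and $a$ can be repeated, each once.
\end{proof}

\begin{algorithm}[h]
\caption{\textsc{Growing a closed walk}}\label{alg:walk}
\begin{algorithmic}[1]
\REQUIRE A 3-connected graph $G$ and a threshold $\mu\geq0$.
\ENSURE A closed walk $W$ such that every component of $G-V(W)$ has at most $\mu$ vertices.
\STATE Let $W$ consist of one arbitrary vertex.
\WHILE{some component $C$ of $G-V(W)$ has more than $\mu$ vertices}
\STATE Find $D_C=(a,u_1,\dots,u_r,a)$ by Lemma~\ref{lem:detour}, with $U=V(W)$.
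\STATE Insert $u_1,\dots,u_r,a$ right after the first occurrence of $a$ in $W$.
\ENDWHILE
\RETURN $W$
\end{algorithmic}
\end{algorithm}

The proofs above are constructive, so Algorithm~\ref{alg:walk} runs in polynomial time. We say that the inserted entries \emph{belong to} $C$. Such an entry is a repeat of the final walk exactly when it is a repeat of $D_C$. The components handled by the algorithm have the following property.
\begin{equation}\label{eq:halving}
\text{Two of them are disjoint, or the later one lies in the earlier one and has at most half its size.}
\end{equation}

A vertex is \emph{open at time $i$} in a walk if it occurs both before position $i$ and at or after position $i$.

\begin{theorem}\label{thm:walk}
Every 3-connected graph has a spanning closed walk in which at most $(\log n+2)^2$ vertices are open at any time. If the vertices are ordered by their first visits, then every interval of this ordering lies in a connected set with at most $(\log n+2)^2$ further vertices.
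\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:walk} with $\mu=0$. The \emph{span} of $C$ is the stretch of the walk from the first to the last entry that belongs to $C$.

Suppose that the spans of $C$ and of a later component $C'$ intersect. We show by induction on the time at which $C'$ is handled that $C'\subseteq C$. The entries of $C'$ were inserted after the first occurrence of some vertex $a'$, and this occurrence lies in the span of $C$. It belongs to $C$ or, by induction, to a component contained in $C$. So $a'\in C$. The set $C'$ is connected, is adjacent to $a'$, and was unvisited when $C$ was handled. Hence $C'\subseteq C$. By~\eqref{eq:halving}, the components whose spans contain a given position have distinct values of $\floor{\log|C|}$.

Let $v$ be open at time $i$. Its first occurrence at or after position $i$ is a repeat, and belongs to some $C$. There is an earlier occurrence of $v$ inside the span of $C$ or immediately before it, because the entry before the span is always the end vertex $a$ of $D_C$. That occurrence comes before position $i$, so the span of $C$ contains position $i$. The number of open vertices is therefore at most
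\[ \sum_{j=0}^{\floor{\log n}}(2j+2)\leq(\log n+2)^2 . \]

For an interval $I$ of the ordering, take the subwalk between the first visits to its two ends. Every vertex of this subwalk lies in $I$ or is open when the subwalk begins.
\end{proof}

This ordering does not depend on sizes or weights, so results about paths transfer to it. For example, Igarashi~\cite{Igarashi} proved that, for any number of agents with monotone valuations, a path can be divided into intervals in a way that is envy-free up to one good. It follows that a 3-connected graph has such a division in which every bundle is connected after adding at most $(\log n+2)^2$ vertices.

\section{Approximation algorithm for $p^*(G)$}\label{sec:approx}

When $\lambda$ is known, we stop the walk early and sweep the remaining components.

\begin{lemma}\label{lem:sequence}
Let $2\leq\lambda\leq n$ and $\ell=\floor{\log\lambda}$. One can find in polynomial time a cyclic sequence $\sigma$ of
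\[ M\leq n+8(\log\lambda+2)\,\frac n\lambda \]
vertices, in which every vertex occurs, such that any stretch of at least $\lambda/2$ consecutive entries lies in a connected set with at most $4\ell+2$ further vertices.
\end{lemma}

\begin{proof}
Run Algorithm~\ref{alg:walk} with $\mu=\lambda/2$. For $j\geq0$, the handled components with size in $(2^{j-1}\lambda,\,2^j\lambda]$ are disjoint by~\eqref{eq:halving}. So there are at most $2n/(2^j\lambda)$ of them, and the number of repeats in $W$ is at most
\[ \sum_{j\geq0}\frac{2n}{2^j\lambda}\cdot2\,(j+\log\lambda+1)=8(\log\lambda+2)\,\frac n\lambda . \]

Let $U=V(W)$. We partition each component $C$ of $G-U$ into regions. Choose an exposed vertex $c\in C$ and treat $\{c\}$ as a region by itself. For each branch with head $c$, take its $2\ell$-region, and continue in the same way with each of its descendants of generation $2\ell$. Since $|C|\leq\lambda/2<2^\ell$, Lemma~\ref{lem:branch} shows that every region $R$ contains an exposed vertex $x$. Choose a neighbor of $x$ in $U$ and call it the \emph{foot} of $R$. Insert a sweep of $R$ from $x$ to $x$ right after an occurrence of the foot in $W$. Read cyclically, the result is $\sigma$. Its length is $n$ plus the number of repeats in $W$.

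Consider a stretch of at least $\lambda/2$ entries. No region has more than $\lambda/2$ vertices. So the stretch consists of consecutive entries of $W$ and whole sweeps, possibly preceded by a suffix of a sweep and followed by a prefix of a sweep. If the stretch does not begin with an entry of $W$, add the last entry of $W$ before it. The entries of $W$ that we now have form a connected set, and it contains the foot of every region that the stretch meets. A whole region is connected and adjacent to its foot. By Lemma~\ref{lem:sweep}, the suffix is joined to its foot by at most $4\ell$ further vertices, and the prefix by at most one.
\end{proof}

\begin{algorithm}[h]
\caption{\textsc{Defending a 3-connected graph}}\label{alg:defend}
\begin{algorithmic}[1]
\REQUIRE A 3-connected graph $G$ and sizes $\lambda_1,\dots,\lambda_d\in[\lambda,n]$, where $\lambda>s(\lambda)$.
\ENSURE A random pure strategy $(H_1,\dots,H_d)$.
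\STATE Construct the sequence $\sigma$ of Lemma~\ref{lem:sequence} and pick one of its entries uniformly at random.
\STATE Starting there, lay out $d$ stretches one after another around $\sigma$, the $i$-th with $\lambda_i-4\ell-2$ entries.
\STATE Extend the $i$-th stretch to a $\lambda_i$-subgraph $H_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:game}
Let $G$ be 3-connected and let $\lambda$ be an integer with $s(\lambda)<\lambda\leq n$.
\begin{enumerate}[label=(\alph*)]
\item If $\lambda\leq\lambda_i\leq n$ for all $i$, then Algorithm~\ref{alg:defend} runs in polynomial time and gives every vertex $v$ the probability
\[ p_v\geq\min\left\{1,\ \Big(1-\frac{s(\lambda)}{\lambda}\Big)\frac{\Lambda}{n}\right\}. \]
Against any attack strategies, its defense ratio is at most $\frac{\lambda}{\lambda-s(\lambda)}\,\DR(G,S^*)$.
\item A cover of $G$ by at most $\ceil{n/(\lambda-s(\lambda))}$ $\lambda$-subgraphs can be found in polynomial time.
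\end{enumerate}
\end{theorem}

\begin{proof}
From $\lambda>s(\lambda)$ we get $\lambda_i-4\ell-2\geq\lambda/2$. So by Lemma~\ref{lem:sequence} the $i$-th stretch lies in a connected set with at most $\lambda_i$ vertices, and the last step of the algorithm is possible. Let $L$ be the total length of the stretches. Each entry of $\sigma$ is used with probability $\min\{1,L/M\}$, and
\[ \frac LM\geq\frac\Lambda n\Big(1-\frac{4\log\lambda+2}{\lambda}\Big)\Big(1-\frac{8\log\lambda+16}{\lambda}\Big)\geq\frac\Lambda n\Big(1-\frac{s(\lambda)}{\lambda}\Big). \]
Together with Lemma~\ref{lem:nash}, this proves (a). For (b), take $d=\ceil{n/(\lambda-s(\lambda))}$ scanners of size $\lambda$. Then $L\geq M$, so any starting entry gives a cover.
\end{proof}

\section{Partitions with Prescribed Sizes}\label{sec:partition}

When there are few parts, $\log\lambda$ is close to $\log n$. We now remove the dependence on the size of the graph. If the route from a block to the walk is long, then Lemma~\ref{lem:branch} provides many routes. Two of them end close to each other on the walk, and we enter by one and leave by the other.

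\begin{theorem}\label{thm:weighted}
Let $G$ be 3-connected, with nonnegative vertex weights $w$ and $w(V)>0$. Let $d\geq2$ and $m\ge2$, and let $\tau_1,\dots,\tau_d\geq w(V)/m$ have sum $w(V)$. Then there are connected sets $H_1,\dots,H_d$ that cover $V$, and nonnegative functions $w_1,\dots,w_d$ with sum $w$, such that $w_i$ vanishes outside $H_i$, $w_i(V)=\tau_i$, and
\[ \sum_{i=1}^d|H_i|\leq n+O(m\log m). \]
The implied constant is absolute. If $w$ and all $\tau_i$ are integral, then the $w_i$ can be chosen integral.
\end{theorem}

\begin{proof}
Scale the weights so that $w(V)=1$, and note that $d\leq m$. Let $h=\ceil{3\log m}+h_0$ for a sufficiently large absolute constant $h_0$, and let $N=2^h$. Call a set \emph{heavy} if its weight exceeds $1/(3m)$.

\medskip\noindent\textbf{Step 1: breaking up the heavy components.}
We build a multigraph $F$ as a union of rings, starting from one vertex. We write $U=V(F)$. While $G-U$ has a heavy component $C$, apply Lemma~\ref{lem:ring} to $G[C]$ with the weights $w$, and let $B_0$ be the resulting block. If $B_0$ has an exposed vertex, call it $c_0$. Otherwise choose a branch $\beta=(c_0,X)$, where $X$ is a component of $G[C]-B_0$. Let $Q_0$ be the ring through $c_0$ given by Lemma~\ref{lem:ring}. There are two cases.

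\begin{itemize}
\item Suppose that $c_0$ is exposed, or that $\beta$ has an exposed descendant of generation less than $4h$. As in Lemma~\ref{lem:detour}, add to $F$ the rings $Q_0,\dots,Q_t$, where $t\leq4h$, and a doubled edge from $c_t$ to a vertex $a\in U$.

\item Otherwise $\beta$ has at least $N$ descendants of generation $2h$. One of them, $\gamma=(c,X')$, has $w(X')\leq1/N$. Add to $F$ the rings $Q_0,\dots,Q_{2h}$ that lead through the successive heads from $c_0$ to $c_{2h}=c$. They form a new component of $F$, and we call $\gamma$ its \emph{port}. The branch $\gamma$ in turn has at least $N$ descendants of generation $2h$. Choose $N$ of them, and for each fix a path that starts at its head, continues inside it, and ends at a vertex of the old set $U$. We call these paths the \emph{legs} of the port, and their ends in $U$ its \emph{feet}. The set $X'$ is a component of the new graph $G-U$ and is not heavy, so Step~1 does not touch it again.
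\end{itemize}

Property~\eqref{eq:halving} now holds with weight in place of size. Grouping the handled components by weight as in Lemma~\ref{lem:sequence}, we see that there are at most $\sum_{j\geq0}3m/2^j=6m$ of them. So there are at most $6m$ ports and $O(mh)$ rings. All degrees in $F$ are even, and $|E(F)|-|V(F)|\le O(mh)$. From now on $U$ is the vertex set of $F$ at the end of Step~1.

Call the initial vertex, and all vertices used above as some $c_i$ or $a$, \emph{junctions}. Every other vertex of $F$ has degree $2$, and these vertices form disjoint paths in $F$, which we call \emph{segments}. There are $O(mh)$ junctions and segments. Number the vertices of $U$ so that each segment is numbered consecutively along its path.

\medskip\noindent\textbf{Step 2: dividing the other components into regions.}
Consider the components $C$ of $G-U$ other than the sets $X'$ of the ports. In each, choose an exposed vertex and treat it as a region by itself. The branches with this head and their descendants form a rooted forest. For every branch in the forest that is not exposed, fix a \emph{preferred} child. This partitions the forest into downward \emph{preferred paths}, each ending at an exposed branch. The \emph{tail} of a branch is the part of its preferred path from that branch downwards. The weight of a set of branches is the weight of their own vertices.

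We work through the forest from the top. Given a highest unused branch $\beta$, take its $4h$-region $R$ and mark the branches that form it as used.

\begin{itemize}
\item If $R$ contains an exposed vertex $x$, choose a neighbor of $x$ in $U$ as the only foot of $R$. We do the same for the one-vertex regions above.

\item Otherwise $\beta$ has at least $N^2$ descendants of generation $4h$. They lie on distinct preferred paths, so at least $N^2-1$ of them are not on the preferred path of $\beta$. Among these, select the $N$ with the lightest tails, and mark their tails as used. For each selected branch, fix a path that starts at its head, which lies in $R$, continues through own vertices of its tail, and ends in $U$. These paths are the legs of $R$, and their ends in $U$ are its feet.
\end{itemize}

In the second case, each of the preferred paths that we compared begins with a child of one of the branches that form $R$. So each preferred path is compared for at most one region. The selected tails of all regions therefore have total weight at most $N/(N^2-1)$. No region is heavy.

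\medskip\noindent\textbf{Step 3: choosing two legs.}
For every port and every region with legs, sort the feet as $a_1\leq\dots\leq a_N$, with repetitions. Choose $j\in\{1,\dots,N-1\}$ uniformly and independently, and keep the two legs with feet $a_j$ and $a_{j+1}$. These are the \emph{chosen} legs and feet, and $[a_j,a_{j+1}]\subseteq U$ is the \emph{interval} of the port or region. For a region with a single foot $a$, that foot is chosen and the interval is $[a,a]$. An interval is \emph{proper} if its ends differ.

A fixed vertex lies in at most two of the possible proper intervals of a port or region. Also, only $O(mh)$ of these intervals fail to lie in one segment. Hence, for each port or region,
\begin{equation}\label{eq:prob}
\begin{aligned}
\Pr[\text{its interval is proper and contains a given vertex}]&\leq 2/(N-1),\\
\Pr[\text{its interval is proper and does not lie in one segment}]&=O(mh/N).
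\end{aligned}
\end{equation}

Two ports or regions \emph{conflict} if one has a proper interval that contains a chosen foot of the other. By~\eqref{eq:prob} and independence, a given pair conflicts with probability $O(1/N)$. If a region has a proper interval $I$, its \emph{load} is $w(I)$ plus the total weight of the other regions with a chosen foot in $I$. Otherwise its load is $0$. For the same reason, the expected load of a region is $O(1/N)$.

A region is \emph{spoiled} if it conflicts with a port, or its load exceeds $1/(3m)$, or its interval is proper and does not lie in one segment. By~\eqref{eq:prob} and Markov's inequality, this has probability $O(mh/N)$. Let the \emph{waste} $Z$ be the union of
\begin{itemize}
\item the sets $X'$ of the ports and the interiors of their intervals,
\item the own vertices of the selected tails, and
\item the spoiled regions.
\end{itemize}
Then $\mathbb E[w(Z)]=O(mh/N)$. With probability $1-O(m^2h/N)$, which is positive when $h_0$ is large, the following all hold: no two ports conflict, every proper interval of a port lies in one segment, and
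\begin{equation}\label{eq:waste}
w(Z)<\frac1{3m}.
\end{equation}
Fix such an outcome.

\medskip\noindent\textbf{Step 4: connecting $F$.}
Let $\gamma=(c,X')$ be a port with interval $[a,b]$. Applying~\ref{b2} block by block, we find two paths from $c$ to the starts of the two chosen legs that share at most $2h+1$ vertices. Together with these legs, they form a walk from $a$ through $c$ to $b$ with $O(h)$ repeats, whose inner entries lie in $X'\cup\{c\}$. Add this walk to $F$. If $a\neq b$, delete the edges and the inner vertices of the path $[a,b]$. Do this for every port, and call the result $F'$.

All degrees remain even. The deleted paths are disjoint, and contain no junction and no chosen foot of another port. Each is replaced by a walk between its ends. Every component of $F$ but the first is now joined through its port to an earlier component. So $F'$ is connected and has an Euler tour $W$. As a cyclic sequence, $W$ has at most $|V(F')|+O(mh)$ entries.

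\medskip\noindent\textbf{Step 5: the cyclic sequence.}
Let $R$ be a region that is not spoiled. Since it conflicts with no port, its chosen feet are vertices of $F'$. If its interval is proper, then it is disjoint from the intervals of all ports. It is therefore a path in $F'$ whose vertices all have degree $2$, and $W$ runs through it consecutively. Name the chosen feet $a$ and $b$ so that $W$ runs through the interval from $a$ to $b$. If the interval is not proper, then $a=b$.

We define the \emph{list} of $R$. If $R$ has no legs, the list is a sweep of $R$ from $x$ to $x$. Otherwise let $x,y\in R$ be the starts of the chosen legs that end at $a$ and $b$, respectively. The list consists of the inner vertices of the first leg from $a$ towards $x$, then a sweep of $R$ from $x$ to $y$, and then the inner vertices of the second leg from $y$ towards $b$. Insert the list right after an occurrence of $a$ in $W$.

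Every vertex that has not been placed so far lies in $Z$. Choose a spanning forest of $G$ in which each tree contains exactly one placed vertex, its root. Insert the other vertices of each tree right after an occurrence of the root. We obtain a cyclic sequence $\sigma$ with $n+O(mh)$ entries in which every vertex occurs.

\medskip\noindent\textbf{Step 6: cutting the sequence.}
Lay out $\sigma$ on a circle of length $1$. One occurrence of each vertex $v$ gets a half-open arc of length $w(v)$, and all other entries get length $0$. Place $d$ cut points at successive distances $\tau_1,\dots,\tau_d$, and rotate them uniformly at random. In the integral case, rotate by a uniformly random number of whole units. Each cut point falls on a vertex of $Z$ with probability $w(Z)$. By~\eqref{eq:waste} and $d\leq m$, we can fix a rotation for which none does.

The $i$-th \emph{stretch} runs from the entry that contains the $i$-th cut point to the entry that contains the next one, both included. Let $w_i(v)$ be the length of the part of the arc of $v$ that lies between these two points. Then $\sum_iw_i=w$ and $w_i(V)=\tau_i$, and $w_i$ consists of whole units in the integral case. The stretches have $n+O(mh)$ entries in total. It remains to make each of them connected with $O(h)$ further vertices.

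No stretch begins or ends in $Z$. So a stretch that contains a non-root vertex of a tree from Step~5 contains the whole tree, and we may ignore these vertices.

Suppose that a stretch begins in the list of a region $R$, with feet $a$ and $b$ as in Step~5. Then it begins at a vertex of $R$. The entries from the start of this list to its end have weight at most $w(R)+w(Z)<1/m$, so the stretch contains the rest of the list. If $a\neq b$, then the entries from the start of the list up to the entry $b$ have weight at most
\[ w(R)+(\text{load of }R)+w(Z)<\frac1m , \]
so the stretch also contains the entry $b$. We add the vertex $a$. By Lemma~\ref{lem:sweep}, at most $8h$ further vertices join the suffix of the list to $b$.

The entries of $W$ in a stretch, together with $a$ if it was added, are consecutive in $W$ and so form a connected set. Every whole list in the stretch is connected and adjacent to this set. If the stretch ends inside a list, then it contains a prefix of that list, which is joined to this set by at most one further vertex. So each stretch lies in a connected set $H_i$ with at most $8h+2$ further vertices. As $d\leq m$ and $h=O(\log m)$, the theorem follows.
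\end{proof}

Combining the two constructions gives the main structural result.

\begin{theorem}\label{thm:partition}
Let $G$ be 3-connected, let $d\geq2$, and let $n_1,\dots,n_d\geq\lambda\geq2$ be integers with $\sum_i n_i=n$. There are a partition $V_1,\dots,V_d$ of $V$ with $|V_i|=n_i$, and connected sets $H_i\supseteq V_i$, such that
\[ \sum_{i=1}^d|H_i\setminus V_i|=O\!\left(\frac n\lambda\,\log\min\Big\{\lambda,\frac n\lambda\Big\}\right). \]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:weighted}, with unit weights and $m=n/\lambda$, gives the bound $O(\frac n\lambda\log\frac n\lambda)$. For the other bound, take the sequence $\sigma$ of Lemma~\ref{lem:sequence} and mark one occurrence of each vertex. Cut $\sigma$ into $d$ stretches so that the $i$-th has $n_i$ marked entries, and let these form $V_i$. The lemma gives connected sets $H_i\supseteq V_i$ of total size at most $M+d(4\ell+2)$. Since $d\leq n/\lambda$, this is at most $n+s(\lambda)\,n/\lambda$.
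\end{proof}

\section{Bounds on the Price of Defense}\label{sec:pod}

We first show that 2-connectivity is not enough. The reason is that two connected sets cannot both pass through a vertex of degree three without overlapping on one of its edges.

\begin{lemma}\label{lem:cubic}
Let $G$ be obtained from a simple 2-connected cubic graph with $t$ vertices by subdividing every edge with $q$ new vertices. If $q<\lambda\leq2q$, then any $d$ $\lambda$-subgraphs of $G$ cover at most $dq+t(\lambda-q)$ of the $3tq/2$ new vertices.
\end{lemma}

\begin{proof}
Call the subdivided edges \emph{threads}. A $\lambda$-subgraph contains one or two old vertices. If it contains two, then it contains the thread between them and fewer than $q$ other new vertices.

Each thread has two \emph{ends}, one at each of its old vertices. The \emph{reach} of a subgraph at an end is the number of vertices in the longest initial part of the thread that it contains, read from that end and counting old vertices. An end is \emph{won} by the subgraph of largest reach, with ties broken by smallest index. The winner is credited with the new vertices in that initial part. Every covered new vertex is credited to some subgraph. By the tie-breaking rule, a subgraph that contains a whole thread and wins one of its ends wins both.

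Suppose that a subgraph is credited with more than $q$ distinct vertices. Then it has credit on two threads. If it contains one old vertex, it wins two ends at that vertex. If it contains two old vertices $u$ and $v$, it must have credit on the thread between them. So it wins both ends of that thread, and another end at $u$ or $v$. In either case it wins two of the three ends at some old vertex. Hence at most $t$ subgraphs are credited with more than $q$ vertices, and none with more than $\lambda$.
\end{proof}

These graphs are 2-connected. With $q=\floor{4\lambda/5}$, the lemma shows that a cover needs at least
\[ t\Big(\frac52-\frac\lambda q\Big)=\Big(\frac{25}{24}-o(1)\Big)\frac n\lambda \]
$\lambda$-subgraphs as $\lambda\to\infty$. For the subdivided $K_4$, which has $n=6q+4$ vertices, it shows that among any five connected sets that cover the graph, one has at least $5q/4$ vertices. So a partition into five parts of nearly equal size must borrow at least $n/120-O(1)$ vertices. Theorems~\ref{thm:walk}--\ref{thm:partition} therefore all fail for 2-connected graphs.

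\begin{theorem}\label{thm:pod}
For every $\kappa\geq3$ and every integer $\lambda>s(\lambda)$,
\[ \frac{\lambda}{\lambda-1}\leq\PoD_\kappa(\lambda)\leq\frac{\lambda}{\lambda-s(\lambda)} . \]
For $\kappa\leq2$ we have $\liminf_{\lambda\to\infty}\PoD_\kappa(\lambda)\geq30/29$. Hence $\PoD_\kappa(\lambda)$ tends to $1$ as $\lambda\to\infty$ if and only if $\kappa\geq3$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:game}(a) and Lemma~\ref{lem:nash}. For the first lower bound, take one scanner of size $\lambda$ on $K_{\kappa,n-\kappa}$. It covers at most $\lambda-1$ vertices of the large side, so $p^*(G)\leq(\lambda-1)/(n-\kappa)$. Now let $n\to\infty$.

For the second, take five scanners of size $\lambda$ on the subdivided $K_4$ with $q=\ceil{5\lambda/6}$. Then $n/\Lambda\to1$ as $\lambda\to\infty$. By Lemma~\ref{lem:cubic}, every pure strategy covers at most $q+4\lambda$ of the $6q$ new vertices. So $p^*(G)\leq29/30+o(1)$.
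\end{proof}

The bound on open vertices in Theorem~\ref{thm:walk} cannot be made constant, whatever the connectivity.

\begin{theorem}\label{thm:walklower}
For every fixed $\kappa$, there are arbitrarily large $\kappa$-connected graphs in which every spanning walk has $\Omega(\log n)$ open vertices at some time.
\end{theorem}

\begin{proof}
Take the complete $(2\kappa+2)$-ary tree of depth $D\ge1$. Replace each node $y$ by a clique $K_y$ of size $\kappa$, and join the cliques of adjacent nodes completely. This graph is $\kappa$-connected and $D=\Omega(\log n)$.

Fix a spanning walk and an internal node $y$. The first and last visits to the vertices of $K_y$ split the remaining times into at most $2\kappa+1$ periods. If a vertex of $K_y$ is visited during a period, then it is open throughout that period. During any other period, the walk meets the subtree of at most one child of $y$. So the subtree of some child is visited only at times when a vertex of $K_y$ is open. Start at the root and always descend to such a child. When the walk visits the leaf that we reach, at least $D$ vertices are open.
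\end{proof}

For covers and partitions, the best lower bound that we have is about one vertex per part. In $K_{\kappa,n-\kappa}$, every connected set with at least two vertices meets the small side, so $d$ such sets that cover the graph have total size at least $n+d-\kappa$. Thus, for equal sizes and fixed connectivity, the losses in Theorems~\ref{thm:game}, \ref{thm:weighted} and~\ref{thm:partition} are optimal up to the logarithmic factor. We expect that this factor is not needed.

\begin{conjecture}
There is a constant $c$ such that, for $c<\lambda\leq n$, every 3-connected graph on $n$ vertices is covered by $\ceil{n/(\lambda-c)}$ $\lambda$-subgraphs.
\end{conjecture}

\begin{thebibliography}{99}

\bibitem{ADMS}
E.~C. Akrida, A.~Deligkas, T.~Melissourgos, P.~G. Spirakis.
Connected subgraph defense games.
\emph{Algorithmica} 83, 3403--3431 (2021). arXiv:1906.02774.

\bibitem{BCINSZ}
R.~Bornd\"orfer, K.~Casel, D.~Issac, A.~Niklanovits, S.~Schwartz, Z.~Zeif.
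Connected $k$-partition of $k$-connected graphs and $c$-claw-free graphs.
arXiv:2107.04837 (2021).

\bibitem{DJ}
A.~Diwan, A.~Joshi.
Clique factors in powers of graphs.
arXiv preprint (2022).

\bibitem{ET}
S.~Even, R.~E. Tarjan.
Computing an $st$-numbering.
\emph{Theoretical Computer Science} 2, 339--344 (1976).

\bibitem{GMPPS}
M.~Gelastou, M.~Mavronicolas, V.~Papadopoulou, A.~Philippou, P.~G. Spirakis.
The power of the defender.
In: \emph{ICDCS Workshops} (2006).

\bibitem{Gyori}
E.~Gy\H{o}ri.
On division of graphs to connected subgraphs.
In: \emph{Combinatorics (Keszthely, 1976)}, 485--494. North-Holland (1978).

\bibitem{Igarashi}
A.~Igarashi.
How to cut a discrete cake fairly.
arXiv:2209.01348 (2022).

\bibitem{JRP}
M.~J\"unger, G.~Reinelt, W.~R. Pulleyblank.
On partitioning the edges of graphs into connected subgraphs.
\emph{Journal of Graph Theory} 9, 539--549 (1985).

\bibitem{Kao}
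M.-Y. Kao.
All graphs have cycle separators and planar directed depth-first search is in DNC.
In: \emph{Aegean Workshop on Computing} (1988).

\bibitem{LEC}
A.~Lempel, S.~Even, I.~Cederbaum.
An algorithm for planarity testing of graphs.
In: \emph{Theory of Graphs (Rome, 1966)}, 215--232. Gordon and Breach (1967).

\bibitem{Lovasz}
L.~Lov\'asz.
A homology theory for spanning trees of a graph.
\emph{Acta Mathematica Academiae Scientiarum Hungaricae} 30, 241--251 (1977).

\bibitem{MMPPS}
M.~Mavronicolas, L.~Michael, V.~Papadopoulou, A.~Philippou, P.~G. Spirakis.
The price of defense.
In: \emph{MFCS}, 717--728 (2006).

\end{thebibliography}

\end{document}
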